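# The Optimal Cost of Ranking and Multiple Comparisons with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulation runs are needed to rank $k$ systems to within $\delta$, or to cover all pairwise differences of their means by intervals of half-width $\delta$, when common random numbers may be used in any adaptive way. Suppose that the only information about the outputs is an upper bound on the variance of each pairwise difference. For error probability $\alpha\le 0.05$, the minimax expected number of runs for either task is
$$\frac{\tau_{\rm cov}+\tau_{\rm com}\log(1/\alpha)}{\delta^2},$$
up to universal constant factors and an additive $O(k\log(k/\alpha))$ term. Here $\tau_{\rm cov}$ and $\tau_{\rm com}$ are the smallest cover time and the smallest maximal commute time of a reversible random walk on the systems, where each step lasts as long as the corresponding variance bound. For normal outputs with a given nonsingular covariance matrix, we also find the exact leading constant in the smallest budget that delivers the intervals. A two-stage procedure attains that constant as $\delta\downarrow0$ without knowing the covariance. It remains asymptotically valid for any performance measure with jointly asymptotically normal estimators whose nonsingular limiting covariance can be estimated consistently.

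## 1 Introduction

Lee and Nelson (2016) obtain general-purpose ranking-and-selection (R&S) procedures from fixed-width confidence intervals (CIs) for all pairwise differences. They simulate every system on the same seeds until a bootstrap estimate of simultaneous coverage reaches $1-\alpha$. This makes common random numbers (CRN) usable without distributional models or conservative inequalities. They close by observing that giving all $k$ systems the same number of replications may be wasteful.

How wasteful is it, and what is the best that any procedure can do? With CRN there are many alternatives to equal allocation. A procedure can run different groups of systems on different seeds, compare two systems through intermediaries, use some systems as control variates, return to old seeds, and eliminate systems as it goes.

We answer the question for all-pairs CIs and for complete ranking. Suppose that $\mathrm{Var}(X_i-X_j)\le d_{ij}^2$ under CRN. Consider a random walk on the systems that takes time $d_{ij}^2$ to step from $i$ to $j$. Our main result says that, for fixed $\alpha\le0.05$ and small $\delta$, *the minimax cost of either task is of the order of $\delta^{-2}$ times the expected time that the best reversible walk needs to visit every system.* The lower bound applies to all adaptive procedures. The upper bound is a finite-sample guarantee that uses nothing but the variance bounds.

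The savings can be large. Suppose the systems form a grid in two decision variables and the outputs are Lipschitz in mean square. The coefficient of $\delta^{-2}$ then falls from order $k$ under equal allocation to order $\log^2k$, and no procedure does better in the worst case.

The lower bound rests on two ideas. A reflection argument shows that ranking is as costly as all-pairs estimation, up to a constant, for normal outputs with any nonsingular covariance matrix. A duality argument then produces a least favorable covariance matrix, against which no use of CRN improves on paired replications by more than a factor of two.

Section 2 gives the model and related work. Section 3 presents two procedures, and Section 4 states the results. Section 5 works out examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

Let $k\ge2$. Seed $s$ determines an output vector $\mathbf X_s=(X_{1s},\dots,X_{ks})^\top$, and these vectors are i.i.d. with distribution $F$. A *run* reveals one entry $X_{is}$. A *procedure* chooses each run using past observations and independent randomization, and stops after $T$ runs. Unless stated otherwise, $\Theta=(\theta_1,\dots,\theta_k)^\top$ is the mean vector. Write
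$$\operatorname{rng}(\mathbf x)=\max_i x_i-\min_i x_i .$$

We consider two tasks, each to be performed correctly with probability at least $1-\alpha$.

* **Intervals.** Report $\widehat\Theta$ with $\operatorname{rng}(\widehat\Theta-\Theta)\le\delta$. Equivalently, $\widehat\theta_i-\widehat\theta_j\pm\delta$ covers $\theta_i-\theta_j$ for all $i\ne j$.
* **Ranking.** Report an ordering such that $\theta_i-\theta_j\le\delta$ whenever $j$ is placed above $i$.

Sorting $\widehat\Theta$ turns a solution of the first task into a solution of the second. The top system in a correct ranking is within $\delta$ of the best. Throughout, $C$ denotes a universal constant that may change from line to line, and $A\asymp B$ means $B/C\le A\le CB$.

Complete ranking goes back to Bechhofer (1954). Procedures that exploit CRN include those of Clark and Yang (1986), Yang and Nelson (1991) and Nelson and Matejcik (1995). For comparisons with a common noise level, ranking is known to cost order $k\log(k/\alpha)/\delta^2$; see Feige et al. (1994) and Ren et al. (2018). Work on the cost of correlated sampling has concentrated on selecting the best. Zhang and Peng (2024) attain cost linear in $k$ by clustering. Saad et al. (2023) give covariance-adaptive bounds and leave sharp lower bounds for general covariances open. Katz-Samuels et al. (2020) and Maiti et al. (2026) use Gaussian widths to study selection in linear bandits. We know of no matching bounds for ranking or all-pairs CIs under general variance bounds $d_{ij}^2$.

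Our results involve two kinds of design.

**Allocations.** Let $\Sigma$ be positive definite. An *allocation* $t$ assigns a weight $t_S\ge0$ to each nonempty set $S$ of systems, representing the number of seeds on which exactly $S$ is run. Its cost and information matrix are
$$|t|=\sum_S|S|\,t_S,\qquad J(t)=\sum_S t_S\,P_S^\top\Sigma_S^{-1}P_S ,$$
where $P_S$ extracts the coordinates in $S$ and $\Sigma_S=P_S\Sigma P_S^\top$. Such allocations appear in the multilevel estimators of Schaden and Ullmann (2020). Let $a_\alpha(J)$ be the $1-\alpha$ quantile of $\operatorname{rng}(\mathbf Z)$ for $\mathbf Z\sim N(0,J^{-1})$. Define
$$Q_\alpha(\Sigma)=\min_t\ |t|\,a_\alpha(J(t))^2, \tag{1}$$
where the minimum is over $t$ with $J(t)$ nonsingular. The objective is unchanged when $t$ is rescaled. The procedure of Lee and Nelson (2016) puts all weight on the full set and uses asymptotically $k\,a_\alpha(\Sigma^{-1})^2/\delta^2$ runs.

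**Networks.** Fix arbitrary numbers $d_{ij}=d_{ji}>0$. Let $\mathcal F(d)$ be the class of distributions with finite means and $\mathrm{Var}(X_i-X_j)\le d_{ij}^2$ for all $i\ne j$. A *network* $c$ is a set of conductances $c_{ij}=c_{ji}\ge0$ whose support connects the systems. Its cost and Laplacian are
$$|c|=\sum_{i<j}c_{ij}d_{ij}^2,\qquad L(c)=\sum_{i<j}c_{ij}\,b_{ij}b_{ij}^\top,\qquad b_{ij}=\mathbf e_i-\mathbf e_j .$$
Let $\eta\sim N(0,L(c)^+)$, where $+$ denotes the pseudoinverse. This is the Gaussian free field of the network, and $R_{ij}=\mathrm{Var}(\eta_i-\eta_j)$ is the effective resistance. Let $a_\alpha(c)$ be the $1-\alpha$ quantile of $\operatorname{rng}(\eta)$, and define
$$W_\alpha(d)=\inf_c\ |c|\,a_\alpha(c)^2. \tag{2}$$
Laplacians and resistances are familiar in estimation from paired comparisons (Shah et al. 2016, Hendrickx et al. 2019, Xu 2019).

The walk associated with $c$ moves from $i$ to $j$ with probability proportional to $c_{ij}$, and the move takes time $d_{ij}^2$. Let $\operatorname{cov}(c)$ be the expected time to start at system 1, visit every system and return. Let $\operatorname{com}(c)$ be the largest expected time for a round trip between two systems. Set
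$$\tau_{\rm cov}=\inf_c\operatorname{cov}(c),\qquad \tau_{\rm com}=\inf_c\operatorname{com}(c),\qquad \tau_\alpha=\tau_{\rm cov}+\tau_{\rm com}\log(1/\alpha).$$
Since $\tau_{\rm com}\le C\tau_{\rm cov}$, the cover time determines the order of $\tau_\alpha$ for fixed $\alpha$. The link between the free field and the cover time of a given network is due to Ding et al. (2012).

## 3 Procedures

The first procedure is general-purpose in the sense of Lee and Nelson (2016). Here $\theta_i$ may be any property of the $i$th marginal distribution, estimated from the outputs of system $i$. Let $\widehat\Theta_n$ be the vector of estimates from $n$ common seeds. Let $\widehat\Sigma_n$ be a positive definite estimate of its asymptotic covariance.

**Optimal-allocation procedure**

1. Run all systems on $n_0=\lceil1/\delta\rceil$ seeds and compute $\widehat\Sigma=\widehat\Sigma_{n_0}$.
2. Solve (1) for $\widehat\Sigma$. Scale the solution $\hat t$ so that its information matrix $\widehat J$ has $a_\alpha(\widehat J)=1$.
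3. For each $S$ with $\hat t_S>0$, run the systems in $S$ on $n_S=\lceil\hat t_S/\delta^2\rceil+n_0$ fresh seeds. Call the resulting vector of estimates $\widehat\Theta^S$.
4. Report
$$\widehat\Theta=\widehat J^{-1}\sum_S\hat t_SP_S^\top\widehat\Sigma_S^{-1}\widehat\Theta^S .$$

The second procedure is for means with known bounds $d_{ij}$, and it has a finite-sample guarantee. It runs only pairs of systems. To protect against heavy tails it combines medians of means with generic chaining, an idea used for uniform mean estimation by Bartl and Mendelson (2025). The objects in Steps 1 and 2 exist by Facts 5 and 7 of Appendix A.1.

**Network procedure**

1. Choose a network $c$ with at most $Ck$ edges, $|c|\le2$ and $a_\alpha(c)^2\le2W_\alpha(d)$. Put $\varrho(i,j)=R_{ij}^{1/2}$ and $N=C_0W_\alpha(d)/\delta^2$, where $C_0$ is a sufficiently large universal constant.
2. Choose nonempty sets of systems $V_0,V_1,\dots$ with $|V_\ell|\le2^{2^\ell}$ and
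$$\max_i\sum_{\ell\ge0}2^{\ell/2}\varrho(i,V_\ell)\le C\,\mathrm E\max_i\eta_i .$$
Let $\ell_0$ be the least integer $\ell\ge1$ with $2^\ell\ge\log(1/\alpha)$. Let $\ell_1$ be the least $\ell\ge\ell_0$ with $2^{2^\ell}\ge k$, and enlarge $V_{\ell_1}$ to contain every system. For $\ell_0\le\ell\le\ell_1$, let $\pi_\ell(i)$ be a nearest point to $i$ in $V_\ell$. Put $\pi_{\ell_0-1}(i)=1$.
3. Form $B=2^{\ell_1+5}$ independent batches. In each batch, run each pair with $c_{ij}>0$ on $\lceil Nc_{ij}d_{ij}^2/B\rceil$ fresh seeds. With $\bar D_{ij}$ the average of the observed differences $X_i-X_j$, compute
$$\mathbf Y=L(c)^+\sum_{i<j}c_{ij}\bar D_{ij}\,b_{ij}. \tag{3}$$
4. For each $\ell$, split the batches into $2^{\ell+5}$ equal groups. Let $M_\ell(i,j)$ be the median of the group averages of $Y_i-Y_j$. Report
$$\widehat\theta_i=\sum_{\ell=\ell_0}^{\ell_1}M_\ell\big(\pi_\ell(i),\pi_{\ell-1}(i)\big).$$

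## 4 Analysis

We begin with lower bounds for a given covariance matrix. They hold even if the procedure knows that matrix.

**Theorem 1.** *Let $\Sigma$ be positive definite. Consider procedures that are correct with probability at least $1-\alpha$ under $F=N(\Theta,\Sigma)$ for every $\Theta\in\mathbb R^k$.*

*(a) If $0<\alpha<1$ and an interval procedure always uses at most $T_0$ runs, then $T_0\ge Q_\alpha(\Sigma)/\delta^2$.*

*(b) If $\alpha\le0.05$, every ranking procedure has $\sup_\Theta\mathrm E_\Theta T\ge10^{-5}Q_\alpha(\Sigma)/\delta^2$.*

**Proof** See Appendix A.2. □

Part (a) extends the classical argument of Stein and Wald (1947) to adaptive use of seeds. Part (b) needs a different argument, because ranking is easy under the diffuse priors used for (a). The next theorem shows that the constant in (a) is attained.

**Theorem 2.** *Let $0<\alpha<1$ and let $\Sigma$ be positive definite.*

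*(a) For normal outputs with known covariance $\Sigma$, there is an interval procedure that uses at most $Q_\alpha(\Sigma)/\delta^2+k^3$ runs.*

*(b) For any fixed $F$ and performance measure, suppose that $\sqrt n(\widehat\Theta_n-\Theta)\Rightarrow N(0,\Sigma)$ and $\widehat\Sigma_n\to\Sigma$ a.s. Then, as $\delta\downarrow0$, the optimal-allocation procedure satisfies*
$$\delta^2T\to Q_\alpha(\Sigma)\ \text{ a.s.},\qquad \Pr\{\operatorname{rng}(\widehat\Theta-\Theta)\le\delta\}\to1-\alpha .$$

**Proof** See Appendix A.3. □

Part (b) covers means, probabilities, variances and quantiles under the conditions of Lee and Nelson (2016), given a strongly consistent covariance estimate. Its limiting cost never exceeds theirs. We claim exact optimality only for normal means.

Problem (1) ranges over all sets of systems and depends on the whole covariance matrix. The next theorem evaluates its worst case from the variance bounds alone.

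**Theorem 3.** *Let $\mathcal S(d)$ be the set of positive definite $\Sigma$ with $b_{ij}^\top\Sigma b_{ij}\le d_{ij}^2$ for all $i\neq j$.*

*(a) For $0<\alpha<1$,*
$$W_\alpha(d)\le\sup_{\Sigma\in\mathcal S(d)}Q_\alpha(\Sigma)\le2W_\alpha(d).$$

*(b) For $\alpha\le1/2$, $W_\alpha(d)\asymp\tau_\alpha$.*

**Proof** See Appendix A.4. □

Dropping normality costs only a constant factor and a term that does not depend on $\delta$.

**Theorem 4.** *Let $\alpha\le1/2$ and $\delta>0$. For every $F\in\mathcal F(d)$, the network procedure satisfies $\Pr\{\operatorname{rng}(\widehat\Theta-\Theta)\le\delta\}\ge1-\alpha$. It uses at most $C\{W_\alpha(d)/\delta^2+k\log(k/\alpha)\}$ runs.*

**Proof** See Appendix A.5. □

Together these theorems give the main result.

**Corollary 1.** *Let $k\ge2$, $\delta>0$ and the bounds $d_{ij}>0$ be arbitrary.*

*(a) For either task, let $T^*$ be the infimum of $\sup_{F\in\mathcal F(d)}\mathrm E_FT$ over procedures that are correct with probability at least $1-\alpha$ throughout $\mathcal F(d)$. If $\alpha\le0.05$, then*
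$$\frac1C\,\frac{\tau_\alpha}{\delta^2}\ \le\ T^*\ \le\ C\left(\frac{\tau_\alpha}{\delta^2}+k\log\frac k\alpha\right).$$

*(b) For $0<\alpha<1$, the smallest deterministic cap on $T$ that permits valid intervals for all normal distributions in $\mathcal F(d)$ lies between $W_\alpha(d)/\delta^2$ and $2W_\alpha(d)/\delta^2+k^2$.*

**Proof** See Appendix A.6. □

**Remark.** *The network procedure has one stage. Thus, once $\delta$ is small enough for the first term in (a) to dominate, sequential sampling and elimination improve the worst-case cost of ranking by at most a constant factor. They can still help at favorable mean configurations. They also help when only the best system is wanted (Even-Dar et al. 2006), a task to which our lower bounds do not apply.*

## 5 Illustration

The set of Laplacians with $a_\alpha(c)\le1$ is convex, by Lemma A.3. In computing $W_\alpha(d)$ we may therefore average a network over any group of permutations that preserves $d$.

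**Equal variance bounds.** Let $d_{ij}^2=2\sigma^2$, and let $h$ be the $1-\alpha$ quantile of the range of $k$ independent standard normal variables. By averaging, a network with constant conductance $\gamma$ is optimal. It has $|c|=\gamma k(k-1)\sigma^2$ and $a_\alpha(c)^2=h^2/(\gamma k)$, so
$$W_\alpha(d)=(k-1)\sigma^2h^2 .$$
For independent outputs with variance $\sigma^2$, equal allocation has coefficient $k\sigma^2h^2$, which is essentially the same.

**A grid of system designs.** Index the systems by $\{1/m,2/m,\dots,1\}^p$, so that $k=m^p$, and let $d$ be Euclidean distance. Fix $p$ and $\alpha\le0.05$. The table gives the order, as $m\to\infty$, of the worst-case coefficient of $\delta^{-2}$.

| Decision variables | Equal allocation | Optimal procedure |
|---|---|---|
| $p=1$ | at least $k$ | $1$ |
| $p=2$ | at least $k$ | $\log^2k$ |
| $p\ge3$ | at least $k$ | $k^{1-2/p}\log k$ |

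The middle column holds because the difference between opposite corners may have variance of order one.

For the last column, recall that simple random walk covers the grid, or the torus, in order $m^2$, $m^2\log^2m$ and $m^p\log m$ steps in the three cases (Aldous and Fill 2002, Levin and Peres 2017). Each step takes time $m^{-2}$, which gives the upper bounds.

For the lower bounds, replace $d$ by the smaller torus distance, which can only reduce $W_\alpha$. By averaging, take $c$ to be translation invariant with $|c|=1$. Write $c_v$ for the conductance at a displacement whose shortest integer representative is $v$. At frequency $\omega\in[-\pi,\pi]^p$, the eigenvalue of $L(c)$ is
$$\sum_vc_v(1-\cos\omega^\top v)\le\frac{\|\omega\|^2}2\sum_vc_v\|v\|^2=\frac{m^2\|\omega\|^2}{k}.$$
The nearest-neighbor network $c^0$ with $|c^0|=1$ has eigenvalue at least $4m^2\|\omega\|^2/(\pi^2pk)$. Hence $L(c)\preceq(\pi^2p/4)L(c^0)$, and $a_\alpha(c)^2\ge4a_\alpha(c^0)^2/(\pi^2p)$ by Fact 1. Equation (A.4) bounds $a_\alpha(c^0)^2$ below by a constant multiple of $\operatorname{cov}(c^0)$, which gives the stated orders.

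## 6 Conclusions

Given bounds on the variances of pairwise differences, ranking and all-pairs estimation under CRN have the same minimax cost, up to constants and a term that does not depend on $\delta$. For fixed $\alpha\le0.05$, that cost is governed by an optimal cover time. The reduction to all-pairs CIs used by Lee and Nelson (2016) therefore loses at most a constant factor for ranking. Equal allocation, in contrast, can lose a factor of order $k$.

We have not optimized the universal constants or evaluated the procedures empirically, and we do not claim that the additive terms are sharp. The exact minimax constant in Corollary 1(b) is determined only to within a factor of two.

## A Appendix

### A.1 Auxiliary Results

We use the following published results. In Facts 1–3, $\mathbf Z$ is a centered normal vector and $K$ is a closed, symmetric, convex set.

**Fact 1** (Anderson 1955). *For every $\mathbf x$, $\Pr\{\mathbf Z+\mathbf x\in K\}\le\Pr\{\mathbf Z\in K\}$. Consequently, if every contrast of $\mathbf Z$ has variance at most that of the same contrast of a centered normal $\mathbf Z'$, then $\operatorname{rng}(\mathbf Z)$ is stochastically no larger than $\operatorname{rng}(\mathbf Z')$.*

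**Fact 2** (Gaussian concentration). *If $\mathrm{Var}(Z_i-Z_j)\le r$ for all $i,j$, then for $u\geq 0$ each tail probability $\Pr\{\pm(\operatorname{rng}(\mathbf Z)-\mathrm E\operatorname{rng}(\mathbf Z))\ge u\}$ is at most $e^{-u^2/(2r)}$.*

**Fact 3** (Latała and Oleszkiewicz 1999). *Let $\bar\Phi$ be the standard normal upper tail. If $\Pr\{\mathbf Z\notin K\}=2\bar\Phi(z)$ and $\lambda\ge1$, then $\Pr\{\mathbf Z\notin\lambda K\}\le2\bar\Phi(\lambda z)$.*

**Fact 4.** *Let $\mu$ be the standard normal law conditioned on a symmetric convex body. Then $\mathrm{Cov}(\mu)\preceq I$ (Brascamp and Lieb 1976). Also, $\mathrm{Var}_\mu(g)\le\frac12\int\|\nabla g\|^2d\mu$ for smooth even $g$ (Cordero-Erausquin et al. 2004).*

**Fact 5** (majorizing measure theorem; Talagrand 2014). *Let $\eta$ be a centered normal vector and $\varrho(i,j)^2=\mathrm{Var}(\eta_i-\eta_j)$. There are nonempty index sets $V_\ell$ with $|V_\ell|\le2^{2^\ell}$ and $\max_i\sum_{\ell\ge0}2^{\ell/2}\varrho(i,V_\ell)\le C\,\mathrm E\max_i\eta_i$.*

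**Fact 6** (Ding et al. 2012). *For any network, the expected number of steps needed to visit all vertices from the worst starting point is $\asymp(\sum_{i<j}c_{ij})(\mathrm E\max_i\eta_i)^2$.*

**Fact 7** (de Carli Silva et al. 2016). *Let $A_1,\dots,A_m$ be positive semidefinite $n\times n$ matrices with sum $A$. There are weights $y_e\ge0$, at most $Cn$ of them nonzero, with $A\preceq\sum_ey_eA_e\preceq2A$.*

Write $z_\alpha=\bar\Phi^{-1}(\alpha/2)$. For nonsingular $J$, the range of $N(0,J^{-1})$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. Thus $a_\alpha(J)$ is continuous in $J$. Also $a_\alpha(sJ)=a_\alpha(J)/\sqrt s$.

**Lemma A.1.** *The minimum in (1) is attained, and $Q_\alpha(\Sigma)$ is positive and continuous in $\Sigma$. For $\Sigma$ in a sufficiently small neighborhood of any positive definite matrix, the minimizers with $|t|=1$ have uniformly positive definite information matrices.*

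**Proof** Let $u_i=\sum_{S\ni i}t_S$, and let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Sigma$. Then
$$\operatorname{diag}(u)/\lambda_+\preceq J(t)\preceq\operatorname{diag}(u)/\lambda_- .$$
For $\mathbf Z\sim N(0,J(t)^{-1})$ and $j\ne i$, conditioning on all coordinates but the $i$th gives $\mathrm{Var}(Z_i-Z_j)\ge1/J(t)_{ii}$. Hence $a_\alpha(J(t))^2\ge z_\alpha^2\lambda_-/\min_iu_i$.

Equal allocation bounds (1) from above, locally uniformly in $\Sigma$. We may therefore restrict (1), locally, to a fixed compact set $\{|t|=1,\ \min_iu_i\ge u_0\}$ with $u_0>0$. On that set $J(t)$ is uniformly positive definite and the objective is jointly continuous in $(t,\Sigma)$. □

**Lemma A.2.** *Let $F=N(\Theta,\Sigma)$, and give $\Theta$ the prior $N(0,J(t^0)^{-1})$. When a procedure stops after $T$ runs, the posterior is normal with precision $J(t)$ for a data-dependent allocation $t$ with $|t|=|t^0|+T$.*

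**Proof** Given $\Theta$ and the past, a new output has its conditional normal law given the outputs already observed on the same seed. Multiply these conditional densities. If the systems eventually run on a seed form the set $S$, the factors for that seed multiply to the $N(P_S\Theta,\Sigma_S)$ density, whatever their order. The procedure's choices and stopping rule contribute no factor depending on $\Theta$.

The log-likelihood is therefore quadratic with Hessian $-J(n)$, where $n_S$ counts the seeds on which exactly $S$ was run. No entry need be run twice, so $|n|=T$. Take $t=t^0+n$. □

Let $H=\{\mathbf x:\sum_ix_i=0\}$. For a positive definite operator $J$ on $H$, define $a_\alpha(J)$ using the law $N(0,J^{-1})$ on $H$. In particular $a_\alpha(L(c))=a_\alpha(c)$. The next lemma is a direct consequence of Fact 4.

**Lemma A.3.** *The set $\mathcal K=\{J\succ0\text{ on }H:\ a_\alpha(J)\le1\}$ is convex.*

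**Proof** Let $K=\{\mathbf x\in H:\operatorname{rng}(\mathbf x)\le1\}$, a symmetric convex body. Then $\mathcal K$ is a superlevel set of
$$f(J)=\tfrac12\log\det J+\log\int_Ke^{-\mathbf x^\top J\mathbf x/2}\,d\mathbf x ,$$
so it suffices to show that $f$ is concave. After a linear change of variables, which replaces $K$ by another symmetric convex body, we may differentiate at $J=I$. Let $\mu$ be the standard normal law conditioned on that body. The second derivative in a symmetric direction $M$ is
$$-\tfrac12\operatorname{tr}M^2+\tfrac14\mathrm{Var}_\mu(\mathbf x^\top M\mathbf x).$$
By Fact 4, $\mathrm{Var}_\mu(\mathbf x^\top M\mathbf x)\le2\int\|M\mathbf x\|^2d\mu\le2\operatorname{tr}M^2$. So the second derivative is nonpositive. □

**Lemma A.4.** *Put $w(c)=\mathrm E\max_i\eta_i$ and $r(c)=\max_{i,j}R_{ij}$. For $\alpha\le1/2$,*
$$a_\alpha(c)^2\asymp w(c)^2+r(c)\log(1/\alpha).$$

**Proof** We have $\mathrm E\operatorname{rng}(\eta)=2w$, so Fact 2 gives $a_\alpha\le2w+\sqrt{2r\log(1/\alpha)}$. A pair with resistance $r$ gives $a_\alpha\ge z_\alpha\sqrt r$, and $z_\alpha^2\asymp\log(1/\alpha)$. Finally, $\Pr\{\operatorname{rng}(\eta)\le a_\alpha\}\ge1/2$, so the lower tail in Fact 2 gives $2w\le a_\alpha+\sqrt{2r\log2}\le3a_\alpha$. □

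### A.2 Proof of Theorem 1

**Part (a).** Suppose $T_0<Q_\alpha(\Sigma)/\delta^2$. Choose $\varepsilon>0$ with $T_0+\varepsilon k<Q_\alpha(\Sigma)/\delta^2$, and use the prior $N(0,\Sigma/\varepsilon)$. Its precision is that of the allocation with weight $\varepsilon$ on the full set.

By Lemma A.2, the posterior precision is $J(t)$ with $|t|<Q_\alpha(\Sigma)/\delta^2$. By (1), $a_\alpha(J(t))>\delta$. Fact 1 then shows that, whatever $\widehat\Theta$ is reported,
$$\Pr\{\operatorname{rng}(\widehat\Theta-\Theta)\le\delta\mid\text{data}\}<1-\alpha .$$
Taking expectations contradicts validity for every $\Theta$.

**Part (b).** Put $\beta=4\alpha\le0.2$, so that $z_\beta\ge1.281$. The function $e^{x^2/2}\bar\Phi(x)$ is decreasing. Thus Fact 3 gives, for any $\mathbf Z\sim N(0,J^{-1})$,
$$\Pr\{\operatorname{rng}(\mathbf Z)>1.8\,a_\beta(J)\}\le2\bar\Phi(1.8z_\beta)\le\beta e^{-1.12z_\beta^2}\le0.16\beta. \tag{A.1}$$
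Since $0.16\beta<\alpha$, this implies $Q_\alpha(\Sigma)\le3.24\,Q$, where $Q=Q_\beta(\Sigma)$. It is therefore enough to derive a contradiction from
$$\sup_\Theta\mathrm E_\Theta T<\frac{Q}{20000\,\delta^2}.$$

Put $D=10\delta$. Let $t^0$ be optimal in (1) at level $\beta$, scaled so that $|t^0|=0.9Q/D^2$. Use the prior $N(0,J(t^0)^{-1})$. Then $a_\beta(J(t^0))=D/\sqrt{0.9}$. Since $1.9\sqrt{0.9}>1.8$, (A.1) gives
$$\Pr\{\operatorname{rng}(\Theta)>1.9D\}\le0.16\beta. \tag{A.2}$$

Let $\mathbf m$ be the posterior mean and $\mathbf Z=\Theta-\mathbf m$. By Markov's inequality, $T<0.1Q/D^2$ with probability at least $0.95$. On that event, Lemma A.2 gives a posterior precision $J(t)$ with $|t|<Q/D^2$, so $a_\beta(J(t))>D$. Therefore
$$\Pr\{\operatorname{rng}(\mathbf Z)>D\}\ge0.95\beta. \tag{A.3}$$

Now reflect $\Theta$ through the posterior mean, setting $\Theta'=\mathbf m-\mathbf Z$. The pair consisting of $\Theta'$ and the reported ranking has the same law as the pair consisting of $\Theta$ and the reported ranking.

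Suppose that $\operatorname{rng}(\mathbf Z)>D$ and that the ranking is correct for both $\Theta$ and $\Theta'$. Choose $i,j$ with $|Z_i-Z_j|>D$, labeled so that $j$ is ranked above $i$. The numbers $\theta_i-\theta_j$ and $\theta_i'-\theta_j'$ are both at most $\delta$, and they differ by more than $2D$. One of them is therefore below $\delta-2D=-1.9D$. So $\Theta$ or $\Theta'$ has range greater than $1.9D$. With (A.2), this gives
$$\Pr\{\operatorname{rng}(\mathbf Z)>D\}\le2\alpha+2(0.16\beta)=0.82\beta,$$
contradicting (A.3). □

### A.3 Proof of Theorem 2

**Part (a).** Take an optimal $t$, scaled so that $J=J(t)$ has $a_\alpha(J)=1$. Minimizing cost among allocations with this information matrix is a linear program with $k(k+1)/2$ equality constraints. We may thus assume that at most $k^2$ weights are nonzero.

Run each $S$ on $n_S=\lceil t_S/\delta^2\rceil$ seeds, and apply Step 4 with the true $\Sigma$. The estimate is normal and unbiased, with covariance
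$$J^{-1}\Big(\sum_{S:\,t_S>0}\frac{t_S^2}{n_S}P_S^\top\Sigma_S^{-1}P_S\Big)J^{-1}\preceq\delta^2J^{-1}.$$
Fact 1 gives the coverage. The number of runs is at most $Q_\alpha(\Sigma)/\delta^2+k^3$.

**Part (b).** By Lemma A.1, $|\hat t|=Q_\alpha(\widehat\Sigma)\to Q_\alpha(\Sigma)$ a.s. Since $k$ is fixed, $T=|\hat t|/\delta^2+O(1/\delta)$, which proves the first limit.

Condition on a first-stage sequence along which $\widehat\Sigma\to\Sigma$. By Lemma A.1, every sequence $\delta\downarrow0$ has a subsequence along which $\hat t\to t$ and $\widehat J\to J=J(t)\succ0$, with $a_\alpha(J)=1$. We have
$$\frac{\widehat\Theta-\Theta}{\delta}=\widehat J^{-1}\sum_{S:\,\hat t_S>0}\frac{\hat t_S}{\delta\sqrt{n_S}}\,P_S^\top\widehat\Sigma_S^{-1}\,\sqrt{n_S}\,(\widehat\Theta^S-P_S\Theta).$$
The blocks are independent and $n_S\ge n_0\to\infty$. Also $\hat t_S/(\delta\sqrt{n_S})\to\sqrt{t_S}$; when $t_S=0$, this holds because the ratio is at most $\hat t_S^{1/2}$. Thus the right side converges in distribution to $N(0,J^{-1})$, and the conditional coverage tends to $1-\alpha$. This limit is the same for every subsequence. Bounded convergence removes the conditioning. □

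### A.4 Proof of Theorem 3

**Part (a), upper bound.** Let $\Sigma\in\mathcal S(d)$ and let $c$ be a network. For $S=\{i,j\}$, the Cauchy–Schwarz inequality gives
$$P_S^\top\Sigma_S^{-1}P_S\succeq b_{ij}b_{ij}^\top/d_{ij}^2 .$$
The allocation $t_{\{i,j\}}=c_{ij}d_{ij}^2$ therefore has $|t|=2|c|$ and a nonsingular $J(t)\succeq L(c)$. For $v\in H$,
$$v^\top J(t)^{-1}v=\sup_{\mathbf x}\{2v^\top\mathbf x-\mathbf x^\top J(t)\mathbf x\}\le v^\top L(c)^+v .$$
By Fact 1, $a_\alpha(J(t))\le a_\alpha(c)$. Hence $Q_\alpha(\Sigma)\le2|c|\,a_\alpha(c)^2$.

**Part (a), lower bound.** Write $W=W_\alpha(d)$ and $d_-=\min_{i\neq j}d_{ij}$. Every network has $R_{12}\ge1/\sum_{i<j}c_{ij}\ge d_-^2/|c|$, so $W\ge z_\alpha^2d_-^2>0$.

Among symmetric operators on $H$, consider the set $\mathcal K$ of Lemma A.3 and the set
$$\mathcal L=\{L(c):\ c\ge0,\ |c|<W\},$$
where disconnected supports are allowed. Both sets are nonempty and convex, and they are disjoint by (2). Hence there is a nonzero symmetric operator $\Gamma$ on $H$ with
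$$\sup_{L\in\mathcal L}\operatorname{tr}(\Gamma L)\le\inf_{J\in\mathcal K}\operatorname{tr}(\Gamma J).$$

By Fact 1, $\mathcal K$ is closed under adding positive semidefinite operators. The infimum is finite, so $\Gamma\succeq0$. The $b_{ij}$ span $H$, so we can scale $\Gamma$ to make $\max_{i\ne j}b_{ij}^\top\Gamma b_{ij}/d_{ij}^2=1$. The supremum above then equals $W$. Since $a_\alpha(J)^2J\in\mathcal K$,
$$\operatorname{tr}(\Gamma J)\,a_\alpha(J)^2\ge W\qquad\text{for every }J\succ0\text{ on }H .$$

Extend $\Gamma$ to $\mathbb R^k$ by $\Gamma\mathbf 1=0$. The last inequality also holds for positive definite $J$ on $\mathbb R^k$. Indeed, the compression $J_H$ of $J$ to $H$ has the same trace against $\Gamma$. It is the precision of $N(0,J^{-1})$ conditioned on $H$, and conditioning reduces the covariance, so $a_\alpha(J_H)\le a_\alpha(J)$.

For $0<\varepsilon<1$, put
$$\Sigma=(1-\varepsilon)\Gamma+\tfrac12\varepsilon d_-^2I\ \in\ \mathcal S(d).$$
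For this $\Sigma$, every allocation satisfies
$$|t|=\sum_St_S\operatorname{tr}(\Sigma_S\Sigma_S^{-1})=\operatorname{tr}(\Sigma J(t))\ge(1-\varepsilon)\operatorname{tr}(\Gamma J(t)).$$
Thus $Q_\alpha(\Sigma)\ge(1-\varepsilon)W$. Let $\varepsilon\downarrow0$.

**Part (b).** Fix a network and put $\bar c=\sum_{i<j}c_{ij}$. Consider a stopping time of finite mean at which the walk is back at its starting point. By the occupation identity for Markov chains (Aldous and Fill 2002, Chapter 2), the expected number of moves from $i$ to $j$ is $c_{ij}/(2\bar c)$ times the expected number of steps. The expected elapsed time is therefore $|c|/\bar c$ times the expected number of steps.

A round trip between $i$ and $j$ takes $2\bar cR_{ij}$ steps on average (Levin and Peres 2017), so $\operatorname{com}(c)=2|c|\,r(c)$.

Next let $u$ be the expected number of steps to cover the network from system 1 and return, and let $u'$ be the quantity in Fact 6. Clearly $u\le2u'$. A covering tour visits any given $i$ and later returns to 1, so the mean number of steps from $i$ to 1 is at most $u$. Hence $u'\le2u$. Fact 6 now gives $\operatorname{cov}(c)\asymp|c|\,w(c)^2$. By Lemma A.4,
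$$|c|\,a_\alpha(c)^2\asymp\operatorname{cov}(c)+\operatorname{com}(c)\log(1/\alpha). \tag{A.4}$$
In particular $W_\alpha(d)\ge\tau_\alpha/C$.

Conversely, choose networks $c'$ and $c''$ of cost one with $\operatorname{cov}(c')\le2\tau_{\rm cov}$ and $\operatorname{com}(c'')\le2\tau_{\rm com}$. The network $c=c'+c''$ has cost two, and its Laplacian dominates both of theirs. Thus $w(c)\le w(c')$ and $r(c)\le r(c'')$. Lemma A.4 gives $W_\alpha(d)\le C\tau_\alpha$. □

### A.5 Proof of Theorem 4

For Step 1, take $c'$ with $|c'|=1$ and $a_\alpha(c')^2\le2W_\alpha(d)$. Apply Fact 7 to the block-diagonal matrices $c'_{ij}\operatorname{diag}(b_{ij}b_{ij}^\top,d_{ij}^2)$. This produces $c$ with at most $Ck$ edges, $|c|\le2$ and $L(c)\succeq L(c')$. By Fact 1, $a_\alpha(c)\le a_\alpha(c')$.

Write $L=L(c)$. Within a batch, the $\bar D_{ij}$ are independent, with means $b_{ij}^\top\Theta$ and variances at most $B/(Nc_{ij})$. Hence (3) satisfies
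$$\mathrm E\mathbf Y=L^+L\Theta,\qquad\mathrm{Cov}(\mathbf Y)\preceq(B/N)L^+. \tag{A.5}$$

When the batches are split into $g$ groups, each group average of $Y_i-Y_j$ has mean $\theta_i-\theta_j$ and variance at most $g\varrho(i,j)^2/N$. By Chebyshev's inequality, its error exceeds $2\varrho(i,j)\sqrt{g/N}$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median exceeds this amount with probability at most $e^{-g/8}$. With $g=2^{\ell+5}$, we conclude that
$$|M_\ell(i,j)-(\theta_i-\theta_j)|\le12\cdot2^{\ell/2}\varrho(i,j)/\sqrt N \tag{A.6}$$
fails with probability at most $\exp(-2^{\ell+2})$.

Level $\ell$ uses at most $2^{2^{\ell+1}}$ distinct pairs $(\pi_\ell(i),\pi_{\ell-1}(i))$. The probability that (A.6) fails for any pair used is therefore at most
$$\sum_{\ell\ge\ell_0}2^{2^{\ell+1}}e^{-2^{\ell+2}}\le\sum_{\ell\ge\ell_0}e^{-2.6\cdot2^\ell}\le e^{-2^{\ell_0}}\le\alpha .$$

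On the complementary event, the true differences along each chain telescope to $\theta_i-\theta_1$. For $\ell>\ell_0$ we have $\varrho(\pi_\ell(i),\pi_{\ell-1}(i))\le\varrho(i,V_\ell)+\varrho(i,V_{\ell-1})$. Also $2^{\ell_0}\le3\log(1/\alpha)$. Thus, for every $i$,
$$|\widehat\theta_i-(\theta_i-\theta_1)|\le\frac C{\sqrt N}\Big(\sqrt{r(c)\log(1/\alpha)}+w(c)\Big)\le C\sqrt{\frac{W_\alpha(d)}N},$$
where the last step uses Lemma A.4. For large enough $C_0$ this is at most $\delta/2$, so $\operatorname{rng}(\widehat\Theta-\Theta)\le\delta$.

The number of runs is
$$2B\sum_{i<j:\,c_{ij}>0}\lceil Nc_{ij}d_{ij}^2/B\rceil\le4N+CkB,$$
and $B=2^{\ell_1+5}\le C\log(k/\alpha)$. □

### A.6 Proof of Corollary 1

**Part (a).** By Theorem 3(a), some $\Sigma\in\mathcal S(d)$ has $Q_\alpha(\Sigma)\ge W_\alpha(d)/2$. Every $N(\Theta,\Sigma)$ belongs to $\mathcal F(d)$. Theorems 1(b) and 3(b) give the lower bound for ranking, and hence for intervals. Theorems 4 and 3(b) give the upper bound for intervals, and hence for ranking.

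**Part (b).** The lower bound follows from Theorems 1(a) and 3(a). For the upper bound, choose $c$ with $|c|\,a_\alpha(c)^2\le W_\alpha(d)+\delta^2$, and report (3) with $B=1$ and $N=a_\alpha(c)^2/\delta^2$. For normal outputs $\mathbf Y$ is normal, so (A.5) and Fact 1 give coverage at least $1-\alpha$. The number of runs is at most
$$2N|c|+k(k-1)\le2W_\alpha(d)/\delta^2+k^2. \qquad\square$$
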